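# Polarizing Polynomial Inequalities: A Threshold at the Fourth Root and the Number of Points Required

Claude

*Autonomous unpublished manuscript*

## Abstract

One way to show that a polynomial inequality need only be checked at corner points is to replace the polynomial by its polar form, a function of $N$ points which is affine in each of them. We determine how far this step extends under power concavity alone. Let $p$ have degree at most $d\ge2$, and suppose that $p\ge0$ and $p^{1/s}$ is concave on a convex set. If $1\le s<4$, the polar form is nonnegative on that set once $N\ge C_s\,d^3/\log^2d$, whatever the dimension and the coefficients. When the dimension is unrestricted, this order is best possible, even for concave polynomials. If $s\ge4$, no number of points depending only on the degree is enough, even for a quintic in two variables. We give applications to Pólya's theorem and to nonnegative unbiased estimation.

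**Key words:** corner point solutions, polar forms, power concavity, Pólya's theorem, lower bounds.

## Introduction

For a polynomial $p$ of degree at most $N$, there is exactly one function $p^{[N]}(x^1,\dots,x^N)$ which is symmetric, is affine in each argument, and equals $p(x)$ when all arguments equal $x$. It is called the polar form, or blossom, of $p$ (Ramshaw 1989). Over a polytope, it attains its minimum when every argument is a corner point.

The paper *A Class of Linearly Constrained Nonlinear Optimization Problems with Corner Point Optimal Solutions and Applications in Finance* (2012, hereafter CP) is built on this observation. It considers

$$p=\prod_j g_j^{t_j}-\sum_i f_i^{s_i},\qquad t=\sum_jt_j\le\min_is_i, \tag{1}$$

where the $f_i$ and $g_j$ are nonnegative linear functions and the exponents are positive integers. In our language, its Lemma 1 says that $p\ge0$ on a set $A$ if and only if $p^{[N]}\ge0$ on $A^N$, with $N=\max_i s_i$.

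The polynomial (1) has a concave $t$-th root where it is nonnegative (see Section 3.1). We ask whether such concavity is by itself enough for the lemma, if more points are allowed.

For real $s\ge1$, call $p$ *$s$-admissible* on a convex set $K$ if $p\ge0$ and $p^{1/s}$ is concave on $K$. Let $N_s(d)$ be the least $N\ge d$ such that $p^{[N]}\ge0$ on $K^N$ for every convex set $K$, in any dimension, and every $p$ of degree at most $d$ which is $s$-admissible on $K$. Put $N_s(d)=\infty$ if there is no such $N$. We prove that

$$N_s(d)\asymp_s\frac{d^3}{\log^2d}\quad(1\le s<4,\ d\ge2),\qquad\qquad N_s(d)=\infty\quad(s\ge4,\ d\ge5).$$

The closest earlier work is on effective forms of Pólya's theorem, which is the case where $K$ is a simplex. For a positive form, Powers and Reznick (2001) show that $N>\binom d2L/\min p$ is enough, where $L$ is the largest absolute Bernstein coefficient. De Klerk et al. (2006) and Sun (2014) bound the error of the resulting relaxation by a multiple of $\max p-\min p$. These bounds give no exact certificate when $p$ vanishes at a corner. Castle et al. (2011) allow zeros, with bounds that depend on the coefficients. For hyperbolic polynomials (Gårding 1959) and Lorentzian polynomials (Brändén and Huh 2020), $N=d$ is enough on the associated cones. We know of no earlier bound in terms of $d$ alone for general concave polynomials.

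We borrow three ideas. The rescaling in our upper bound follows the capacity method of Gurvits (2008). Extrapolation from the points $1/m$ is used by Zhandry (2012), who obtains a cubic dependence on the degree, and by Chen et al. (2024). The polynomial behind our lower bound imitates the collision algorithm of Brassard et al. (1998).

## 1 Two Lemmas

Throughout, $C$ denotes an absolute constant which may change from line to line. Let $(N)_j=N(N-1)\cdots(N-j+1)$. Let $\Delta_n$ be the standard simplex, with corners $e_1,\dots,e_n$ and center $u$. For a nonnegative vector $x$, let $|x|=\sum_i x_i$. For a polynomial $q$, let $q_S$ be the coefficient of the squarefree monomial $\prod_{i\in S}x_i$.

The polar form of a monomial $x_{a_1}\cdots x_{a_j}$ is the average of $x^{i_1}_{a_1}\cdots x^{i_j}_{a_j}$ over distinct $i_1,\dots,i_j$. Polar forms commute with affine substitutions. Also, $p^{[N+1]}$ is an average of values of $p^{[N]}$, so nonnegativity persists as $N$ grows.

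For $f$ of degree at most $n$ on $\Delta_n$, write $\langle f\rangle=f^{[n]}(e_1,\dots,e_n)$. For a monomial $f$ of degree $j$,

$$\langle f\rangle=1/(n)_j\ \text{ if } f \text{ is squarefree},\qquad \langle f\rangle=0\ \text{ otherwise}. \tag{2}$$

We use three classical inequalities (see Borwein and Erdélyi 1995). Let $T_D$ be the Chebyshev polynomial, and let $f$ have degree at most $D$ with $|f|\le1$ on $[0,1]$.

- Markov: $|f'|\le2D^2$ on $[0,1]$.
- Chebyshev: $|f|\le T_D(1+2\delta)\le e^{2D\sqrt\delta}$ on $[-\delta,1+\delta]$.
- Bernstein: a trigonometric polynomial of degree $D$ bounded by $1$ has derivative bounded by $D$.

The first lemma says that polarization changes little when no single corner has much influence.

**Lemma 1** *There is an absolute constant $C_0$ with the following property. Let $1\le s\le4$, $n\ge C_0d^2$ and $8d^2/n\le\eta\le1$. Let $f$ have degree at most $d$ and be positive and $s$-admissible on $\Delta_n$. Assume that on $\Delta_n$,*

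$$f(y)^{1/s}\le1+n\sum_iw_iy_i,\qquad\text{where } 0\le w_i\le\eta \text{ and } \sum_iw_i\le1 .$$

*Then $|\langle f\rangle-f(u)|\le C\eta\exp\big(C\sqrt{d^3/n}\big)$.*

Proof: See Appendix A.

A simple example shows the role of $\eta$. Let $f=(n\sum_i w_iy_i)^2$ with $\sum_i w_i=1$. Then $f(u)=1$, while (2) gives $\langle f\rangle=\frac n{n-1}(1-\sum_i w_i^2)$. This is close to $1$ if all weights are small, and close to $0$ if one weight dominates.

The second lemma will handle the corners with large weights. It is the source of the number four.

**Lemma 2** *Let $1\le s<4$. There is $c_s>0$ such that the following two statements hold for every $l$ and every polynomial $q$ which is $s$-admissible on $R^l_+$ with $q(\mathbf 1)=1$.*

1. *The degree of $q$ is at most three, and its coefficients are nonnegative.*
2. *If $\partial_iq(\mathbf 1)\le1$ for all $i$, with equality for all $i$ in a set $J$, then $\sum_{S\supseteq J}q_S\ge c_s$.*

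Proof: A nonnegative concave function on the orthant is nondecreasing and grows at most linearly. Hence $q$ is nondecreasing and $\deg q\le3$.

First let $f=a_0+a_1z+a_2z^2+a_3z^3$ be $s$-admissible on $[0,\infty)$. We claim that its coefficients are nonnegative and that the nonzero ones are consecutive. Clearly $a_0,a_1,a_3\ge0$, and $a_2\ge0$ if $a_3=0$. If $a_0>0=a_1$, then concavity and monotonicity make $f$ constant.

It remains to consider $a_3>0\ge a_2$. Move the origin to the inflection point $-a_2/(3a_3)\ge0$, so that $f$ becomes $b_0+b_1z+a_3z^3$ with $b_0,b_1\ge0$. If $b_1>0$, then at $z=\sqrt{b_1/a_3}$ we have

$$ff''\ge12b_1^2=\tfrac34f'^2 .$$

This is impossible, since concavity gives $ff''\le(1-1/s)f'^2$ and $s<4$. Thus $b_1=0$, and so $b_0=0$. Nonnegativity now forces the inflection point to be the original origin, so $f=a_3z^3$. This proves the claim.

The claim gives $\partial_{ii}q\ge0$. In the open orthant, the Hessian of $q$ is negative semidefinite on vectors orthogonal to $\nabla q$. Testing it on $(\partial_jq)e_i-(\partial_iq)e_j$ gives

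$$\partial_{ij}q\ge\sqrt{\partial_{ii}q\;\partial_{jj}q} \tag{3}$$

wherever $\partial_iq\,\partial_jq>0$. Either such points are dense, or $q$ is independent of $x_i$ or $x_j$. In both cases (3) holds on the whole orthant. The second derivatives are therefore nonnegative affine functions on the orthant, so their coefficients are nonnegative. Since also $q(0)\ge0$ and $\nabla q(0)\ge0$, Statement 1 follows.

For Statement 2, regard the coefficients of $q$ as the distribution of a random exponent vector $\gamma$. Then $E\gamma_i=\partial_iq(\mathbf 1)\le1$. By the claim, the possible values of any sum $\sum_{i\in U}\gamma_i$ are consecutive integers.

We show that some squarefree monomial of $q$ contains all variables in $J$. Let $A=\{i:\partial_{ii}q\not\equiv0\}$. For $i\in J\setminus A$ we always have $\gamma_i=1$. So any monomial will do if $A$ is empty. If $A=\{i\}$, then $\gamma_i$ takes a value at least $2$ and a value at most $1$. It therefore takes the value $1$, and a corresponding monomial will do.

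Now let $i\ne j$ be in $A$, and suppose that no squarefree monomial is divisible by $x_ix_j$. Then $\partial_{ij}q$ is a linear combination of $x_i$ and $x_j$. Put $x_i=x_j=z$ and set the other variables to $1$. Both $\partial_{ii}q$ and $\partial_{jj}q$ become nonzero affine functions of $z$, and by (3) their product is $O(z^2)$. So both vanish at $z=0$. It follows that $\gamma_i+\gamma_j$ takes the value $3$ but not the value $2$. Hence it always equals $3$, which contradicts $E(\gamma_i+\gamma_j)\le2$.

Thus every pair in $A$ lies in a squarefree monomial. This is enough if $|J\cap A|\le2$. Otherwise $E\sum_{i\in J}\gamma_i\ge3$, so $|J|=3$ and $q$ is a cubic form in these three variables. Its squarefree monomial then contains $J$.

We have shown that $\sum_{S\supseteq J}q_S>0$. To make this uniform, identify two variables outside $J$ whenever their derivatives at $\mathbf 1$ sum to at most $1$. This preserves the hypotheses and does not increase the sum. As all the derivatives add up to at most $3$, the process ends with at most five variables outside $J$, hence at most eight in all. For each $l\le8$ and each $J$, the polynomials satisfying the hypotheses form a compact set. This gives $c_s$. Q.E.D.

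## 2 Main Results

**Theorem 1** *The following three statements hold.*

1. *If $s\ge4$ and $d\ge5$, then $N_s(d)=\infty$. This is witnessed by one quintic in two variables on a family of triangles.*
2. *There is an absolute constant $c>0$ such that $N_s(d)\ge c\,d^3/\log^2d$ for all $s\ge1$ and $d\ge2$.*
3. *If $1\le s<4$, there is $C_s$ such that $N_s(d)\le C_s\,d^3/\log^2d$ for all $d\ge2$.*

An $s$-admissible polynomial remains admissible when $s$ is increased. So we may take $s=4$ in Statement 1, $s=1$ in Statement 2, and $3\le s<4$ in Statement 3.

**Proof of Statement 1:** Let

$$p(x,y)=(1-y^2)(x^3+x)+x^2y^2 .$$

We show that $p$ is $4$-admissible on $[0,\infty)\times[-\eta,\eta]$ for some $0<\eta\le1/2$. It is enough that $M=3\nabla p\nabla p^{T}-4p\nabla^2p$ be positive semidefinite for $x>0$. Put $b=x^3-x^2+x$ and $v=4pb'-3p_xb$. Direct calculation gives

$$M_{xx}=3(1-y^2)^2(x^2-1)^2+4y^2p,\qquad M_{xy}=2yv,\qquad M_{yy}=8pb+12y^2b^2>0 .$$

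Hence

$$\det M\ge24(1-y^2)^2(x^2-1)^2\,pb+4y^2(8p^2b-v^2).$$

At $(1,0)$ we have $p=2$, $b=1$ and $v=4$. So $8p^2b-v^2>0$ when $|x-1|,|y|\le\delta$, for some $\delta>0$. When $|x-1|\ge\delta$ and $|y|\le1/2$, the first term is at least a fixed positive multiple of $x^2(1+x)^8$, while $v^2\le Cx^2(1+x)^8$. Thus $\det M\ge0$ on the whole strip if $\eta$ is small.

Given $N\ge5$, take the points $(T,0),(T,0),(0,\eta),(0,-\eta)$ and $N-4$ copies of $(0,0)$. They lie in the triangle with corners $(T,0)$ and $(0,\pm\eta)$. The polar form at these points is

$$\frac{2T}N+\frac{4T\eta^2}{(N)_3}-\frac{4T^2\eta^2}{(N)_4},$$

which is negative for large $T$. Q.E.D.

**Proof of Statement 2:** Since $N_1(d)\ge d$, we may assume that $d$ is large. Let $N=\lfloor c\,d^3/\log^2d\rfloor\ge d$, $k=\lfloor d/2\rfloor$ and $a=k/(8N)$. Define

$$F(z)=T_k\Big(\frac{1+a-2z}{1-a}\Big)\Big/\,T_k\Big(\frac{1+a}{1-a}\Big).$$

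Then $F(0)=1$ and $|F|\le1$ on $[0,1]$. The denominator is at least $\frac12\big(\frac{1+\sqrt a}{1-\sqrt a}\big)^k$, so $|F|\le2e^{-2k\sqrt a}$ on $[a,1]$. For $\lambda\in\Delta_N$, let

$$q(\lambda)=\sum_{i_1,\dots,i_k=1}^N\lambda_{i_1}\cdots\lambda_{i_k}\,F\Big(\sum_{j\in\{i_1,\dots,i_k\}}\lambda_j\Big).$$

This polynomial has degree at most $d$. Every nonconstant term of $F$ produces a repeated variable, so (2) gives $\langle q\rangle=1$.

Nevertheless $q$ is very small on $\Delta_N$. It is the expectation of $F$ at the total mass of the indices seen in $k$ independent draws from $\lambda$. Call $j$ large if $\lambda_j\ge1/(2N)$. The large indices have total mass at least $1/2$. So while the mass seen is below $a\le1/8$, each draw gives a new large index with probability at least $3/8$. Once $k/4$ large indices have been seen, the mass is at least $a$. By comparison with a binomial variable and Hoeffding's inequality, the final mass is below $a$ with probability at most $e^{-k/32}$. Therefore

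$$|q|\le2e^{-\sqrt{k^3/(2N)}}+e^{-k/32}\le d^{-8}\quad\text{on }\Delta_N,$$

provided $c$ is a small absolute constant and $d$ is large.

Let $H$ be the Hessian of $q$ at $\lambda\in\Delta_N$. Applying Markov's inequality twice along a segment gives $|H(\mu-\lambda,\mu-\lambda)|\le4d^{-4}$ for all $\mu\in\Delta_N$. Taking $\mu=e_i$, $e_j$ and $(e_i+e_j)/2$, we obtain $|H(e_i-\lambda,e_j-\lambda)|\le12d^{-4}$. If $\sum_i\xi_i=0$, then $\xi=\sum_i\xi_i(e_i-\lambda)$, and so

$$|H(\xi,\xi)|\le12Nd^{-4}\|\xi\|_2^2\le(12/d)\|\xi\|_2^2 .$$

For large $d$, the polynomial

$$p=2-\sum_i\lambda_i^2-3q$$

is thus concave on $\Delta_N$, with values in $[1/2,3]$. Yet $\langle p\rangle=-1$. Hence $N_1(d)>N$. Q.E.D.

**Proof of Statement 3:** Suppose the statement fails. Then there is a sequence of admissible instances with $p^{[N]}(x^1,\dots,x^N)<0$ and

$$B=N\log^2d/d^3\to\infty .$$

All limits below are taken along this sequence, and we discard finitely many terms when needed.

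The polynomial $p$ is not identically zero on the convex hull of the $x^i$, so it is positive in the relative interior. Move the $x^i$ slightly toward their mean, and substitute $x=\sum_i\lambda_ix^i$. We may then assume that $p$ is positive and $s$-admissible on $\Delta_N$, with $\langle p\rangle<0$.

*Step 1: rescaling.* The function $\psi(\lambda)=|\lambda|\,p(\lambda/|\lambda|)^{1/s}$ is concave, nondecreasing and homogeneous of degree one on $R^N_+$. Let $\tau$ minimize $\psi(\lambda)^s/\prod_i\lambda_i$ over $(0,1]^N$. The minimum exists because this ratio is at least a positive multiple of $1/\min_i\lambda_i$.

Scale $p$ so that $\psi(\tau)=1$, and put $w_i=\tau_i\partial_i\psi(\tau)\ge0$. Homogeneity and concavity give

$$\sum_iw_i=1,\qquad\psi(\lambda)\le\sum_iw_i\lambda_i/\tau_i . \tag{4}$$

The first order conditions give $sw_i\le1$, with equality on $J=\{i:\tau_i<1\}$. Order the indices so that $w_1\ge w_2\ge\cdots$. Then $w_i\le1/i$, and $J\subseteq\{1,2,3\}$ because $s<4$.

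*Step 2: the small weights.* Put

$$\rho=N/d^2,\qquad k=\lfloor\rho^{(4-s)/5}\rfloor,\qquad n=N-k .$$

Since $\rho\ge B\sqrt d/3$, we have $k\to\infty$. Also $k^4\rho^{s-4}\to0$ and $k^4/\rho\to0$. Identify $\Delta_n$ with the face spanned by $e_{k+1},\dots,e_N$. For $\xi\in R^k$ and $y\in\Delta_n$, define

$$g(\xi,y)=n^s\,p\Big(y+\sum_{i\le k}\frac{\tau_i\xi_i}n(e_i-y)\Big),\qquad \tilde g(\xi)=\langle g(\xi,\cdot)\rangle,$$

where the bracket is taken on $\Delta_n$. Then $\tilde g$ is a polynomial of degree at most $d$.

Taylor expansion at $y$ gives

$$p^{[N]}(e_1,\dots,e_k,y,\dots,y)=\sum_{S\subseteq\{1,\dots,k\}}\frac{D^{|S|}p(y)[e_i-y:i\in S]}{(N)_{|S|}} .$$

The polar form of order $n$ of the left side is $p^{[N]}(e_1,\dots,e_k,\cdot\,,\dots,\cdot)$. Taking brackets in $y$, we obtain

$$n^s\tau_1\cdots\tau_k\langle p\rangle=\sum_S\frac{n^{|S|}}{(N)_{|S|}}\,\tilde g_S\prod_{i\in J\setminus S}\tau_i . \tag{5}$$

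Now let $\xi\ge0$ with $|\xi|\le n/2$, and put $m_\xi=\max(1,\xi_1,\dots,\xi_k)$. We have

$$g(\xi,y)^{1/s}=\psi\Big(\tau_1\xi_1,\dots,\tau_k\xi_k,\big(n-\textstyle\sum_{i\le k}\tau_i\xi_i\big)y\Big).$$

By (4), this is at most $m_\xi(1+n\sum_{i>k}w_iy_i)$, and it is at most $m_\xi$ when $y=u$. Lemma 1 with $\eta=1/k$ gives

$$|\tilde g(\xi)-g(\xi,u)|\le\varepsilon\,m_\xi^s,\qquad \varepsilon=C\,(B\sqrt d)^{-(4-s)/5}\,d^{\,C/\sqrt B}\to0 . \tag{6}$$

*Step 3: reduction to a cubic.* By (6), $|\tilde g(zv)|\le2(1+z)^s$ for $v\in\Delta_k$ and $0\le z\le n/2$. Let $\tilde g^{(j)}$ be the homogeneous part of degree $j$. Lemma A1 in the appendix and Cauchy's estimate show that $|\tilde g^{(j)}|\le C\sigma^{s-j}$ on $\Delta_k$ whenever $1\le\sigma\le\rho/32$.

Let $\|\cdot\|_1$ denote the sum of the absolute values of the coefficients. By the polarization identity, each of the $k^j$ entries of the symmetric tensor of $\tilde g^{(j)}$ is at most $2^jj^j/j!\le(2e)^j$ times $\max_{\Delta_k}|\tilde g^{(j)}|$ in absolute value. Hence

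$$\|\tilde g^{(j)}\|_1\le C(2ek)^j\sigma^{s-j}.$$

Let $q$ be the part of $\tilde g$ of degree at most three. Taking $\sigma=1$ gives $\|q\|_1\le Ck^3$. Taking $\sigma=\rho/32$ gives, for every fixed $L\ge1$,

$$\sum_{j\ge4}L^j\|\tilde g^{(j)}\|_1=O_L(k^4\rho^{s-4})\to0 . \tag{7}$$

Define $\Lambda(f)=\sum_Sf_S\prod_{i\in J\setminus S}\tau_i$. The factors $n^{|S|}/(N)_{|S|}$ in (5) lie in $[0,1]$, and they equal $1-O(k/N)$ when $|S|\le3$. Since $k^4/N\to0$ and $\langle p\rangle<0$, we conclude that

$$\limsup\Lambda(q)\le0 . \tag{8}$$

Let $G(\xi)=\psi(\tau_1\xi_1,\dots,\tau_k\xi_k,1,\dots,1)^s$. On $[0,L]^k$, monotonicity and homogeneity give $(1-Lk/n)^sG\le g(\cdot,u)\le G\le L^s$. Together with (6) and (7), this yields

$$\max_{[0,L]^k}|q-G|\to0\quad\text{for every fixed }L. \tag{9}$$

*Step 4: reduction to boundedly many variables.* We first note that every polynomial $f$ of degree at most three in $l\ge3$ variables satisfies

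$$|\Lambda(f)|\le C\max_{[0,1]^l}|f|, \tag{10}$$

with $C$ independent of $l$. To see this, take $0<\mu\le z\le1$. Replace the variables outside $J$ by independent random variables equal to $z$ with probability $\mu/z$ and to $0$ otherwise. Their $j$-th moments are $\mu z^{j-1}$. So the expectation of $f$ is a polynomial of degree at most three in $\mu$, $z$ and the variables in $J$. It is bounded by $\max|f|$ on a fixed set with nonempty interior, so its coefficients are at most $C\max|f|$ in absolute value. Finally, $\Lambda(f)$ is a combination, with weights in $[0,1]$, of the coefficients of the terms not involving $z$. This proves (10).

Now fix $l\ge3$ and write $\xi=(\alpha,\beta)$ with $\alpha\in[0,1]^l$. For $1\le z\le l$, let the $\beta_i$ be independent, equal to $z$ with probability $1/z$ and to $0$ otherwise. Then $Q(\alpha,z)=E\,q(\alpha,\beta)$ is a polynomial of degree at most two in $z$, and

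$$Q(\alpha,1)=q(\alpha,\mathbf 1),\qquad\Lambda(Q(\cdot,0))=\Lambda(q).$$

By (4), $G(\alpha,\beta)\le(1+X)^4$, where $X=\sum_{l<i\le k}w_i\beta_i$. The terms of $X$ are independent, lie in $[0,1]$ and have total mean at most $1$, so $Ee^X\le e^{e-1}$. By (9), we eventually have $|Q(\alpha,z)|\le C$ for $1\le z\le l$. As $Q$ is quadratic in $z$, it follows that $|Q(\alpha,0)-Q(\alpha,1)|\le C/l$. Then (10) gives

$$|\Lambda(q)-\Lambda(q(\cdot,\mathbf 1))|\le C/l . \tag{11}$$

Pass to a subsequence along which $J$ is constant and $q(\cdot,\mathbf 1)$, $w_1,\dots,w_l$ and $\tau_1,\dots,\tau_l$ converge. By (9), the limit polynomial $q^*$ is $s$-admissible on $R^l_+$, and $q^*(\mathbf 1)=1$. By (4),

$$q^*(\alpha)\le\Big(1+\sum_{i\le l}w_i^*(\alpha_i-1)\Big)^s,$$

with equality at $\mathbf 1$. Thus $\partial_iq^*(\mathbf 1)=sw_i^*\le1$, with equality on $J$. Lemma 2 now gives $\lim\Lambda(q(\cdot,\mathbf 1))\ge c_s$. If $l$ was chosen so that the bound in (11) is less than $c_s$, this contradicts (8). Q.E.D.

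## 3 Applications

### 3.1 Nonlinear Factors

When the product in (1) has aggregate power at most three, the polarization lemma of CP survives without linearity.

**Proposition 1** *In (1), assume $t\le3$. Let the $g_j$ be nonnegative concave polynomials and the $f_i$ nonnegative convex polynomials on a convex set $K$. Suppose $\deg p\le d$, where $d\ge2$, and $N\ge C_3\,d^3/\log^2d$. Then for every $A\subseteq K$, we have $p\ge0$ on $A$ if and only if $p^{[N]}\ge0$ on $A^N$.*

Proof: The function $G=\prod_jg_j^{t_j/t}$ is concave. The function $F=(\sum_if_i^{s_i})^{1/t}$ is convex, being the $\ell_t$ norm of the nonnegative convex functions $f_i^{s_i/t}$. So $\{p\ge0\}=\{G\ge F\}$ is convex. On $a\ge b\ge0$, the function $(a^t-b^t)^{1/t}$ is concave, increasing in $a$ and decreasing in $b$. Hence $p^{1/t}$ is concave on $\{p\ge0\}$, whatever the value of $t$. For $t\le3$, Theorem 1 gives one implication. Setting all points equal gives the other. Q.E.D.

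### 3.2 Pólya's Theorem

**Proposition 2** *Let $1\le s<4$, and let $p$ be a form of degree $d\ge2$ which is $s$-admissible on $\Delta_n$. Then $(x_1+\dots+x_n)^{N-d}p$ has nonnegative coefficients for all $N\ge C_s\,d^3/\log^2d$. As a bound independent of $n$, this order is best possible even for $s=1$. For $s\ge4$, no single $N$ works for all $s$-admissible ternary quintics.*

Proof: The coefficients are positive multiples of the values of $p^{[N]}$ at $N$-tuples of corners. These values are all nonnegative if and only if $p^{[N]}\ge0$ on $\Delta_n^N$. Apply Theorem 1, after homogenizing its two examples. Q.E.D.

Applying this to $p-|x|^d\min_{\Delta_n}p$ shows that Pólya's relaxation finds the exact minimum of a concave polynomial on a simplex at a level which depends only on the degree.

### 3.3 Estimation Under Uncertainty

In the financial applications of CP, the arguments of $p$ are expectations. One may then ask for an unbiased estimate of $p(E\tilde x)$ which is never negative, as the sample variance is for the variance. The next observation is standard (see Halmos 1946).

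**Proposition 3** *Let $K$ be convex and $N\ge\deg p$. A nonnegative function of $N$ independent copies of $\tilde x$ with expectation $p(E\tilde x)$, for every finitely supported distribution on $K$, exists if and only if $p^{[N]}\ge0$ on $K^N$.*

Proof: The estimator $p^{[N]}$ is unbiased because it is affine in each argument. Conversely, symmetrize a nonnegative unbiased estimator. Its expectation is a form of degree $N$ in the probabilities, and comparing coefficients shows that the estimator equals $p^{[N]}$. Q.E.D.

Thus $N_s(d)$ is also the worst-case sample size, among $N\ge d$, for nonnegative unbiased estimation of $s$-admissible polynomials of degree at most $d$.

## 4 Conclusion

The polarization step of CP extends to all polynomials with a concave $s$-th root, with a number of points depending only on $s$ and the degree, exactly when $s<4$. In that range the worst-case number of points has order $d^3/\log^2d$, compared with $d$ for the class in CP. Our constant $C_s$ comes from compactness and is not explicit. The lower bound uses a dimension which grows with $d$, and we have not determined the order in a fixed dimension.

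## Appendix A Proof of Lemma 1

We need two estimates in one variable. For an integer $m\ge1$, define the polynomial $W_m$ of degree $m-1$ by

$$W_m(\sin^2\theta)=\frac{\sin^2m\theta}{m^2\sin^2\theta}.$$

Then $W_m(0)=1$, and on $[0,1]$ we have $0\le W_m(z)\le\min\{1,1/(m^2z)\}\le2/(1+m^2z)$.

**Lemma A1** *Let $0\le s\le4$. Suppose $\deg f\le d$ and $|f(z)|\le(1+z)^s$ on $[0,R]$. If $1\le\sigma\le R/(8d^2)$, then $|f(z)|\le C\sigma^s$ for all complex $z$ with $|z|\le\sigma$.*

Proof: If $\deg h\le D$ and $|h|\le1$ on $[0,1]$, repeated use of Markov's inequality gives

$$|h(z)-h(0)|\le e^{2D^2|z|}-1\quad\text{for all complex }z. \tag{12}$$

Let $m=\lfloor\sqrt{R/(8\sigma)}\rfloor\ge d$, so that $8\sigma m^2\le R\le32\sigma m^2$. The polynomial $f(Rz)W_m(z)^4$ has degree at most $5m$ and is bounded by $16(32\sigma)^s$ on $[0,1]$. On the disc $|z|\le1/(8m^2)$, (12) shows that it is bounded by $C\sigma^s$ and that $|W_m|\ge1/2$. This disc contains the disc $|z|\le\sigma/R$. Q.E.D.

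**Lemma A2** *Let $n\ge C_0d^2$, where $C_0$ is a sufficiently large absolute constant. Suppose $\deg f\le d$ and $|f(1/m)|\le(n/m)^5$ for $m=1,\dots,n$. Then $|f(0)|\le C\exp\big(C\sqrt{d^3/n}\big)$.*

Proof: Let $D_0=\max\{d,\lceil n^{1/3}\rceil\}$, $D=6D_0$ and $M=160D$. For large $C_0$ we have $n\ge M^2$. The polynomial $f_1(h)=f(h)W_{D_0}(D_0h)^5$ has degree at most $D$, and $|f_1(1/m)|\le1$ for $D_0\le m\le n$. Put

$$a=1/n,\qquad b=1/M,\qquad f_2(h)=f_1(h)(1-h/b)^{4D},\qquad V=\max_{[a,b]}|f_2| .$$

On $[b/4,b/2]$ we have $|f_1|\le16^DV$. Since $T_D(5)\le10^D$, Chebyshev's inequality gives $|f_2|\le(160/256)^DV$ on $[3b/4,b]$. So $V$ is attained at some $h^*\in[a,3b/4]$.

Choose $m$ with $M\le m<n$ and $h'=1/(m+1)\le h^*\le1/m$. Considering $m\le n/2$ and $m>n/2$ separately, we find

$$\big(\sqrt{h^*-a}-\sqrt{h'-a}\big)^2\le\frac n{m(m+1)^2(n-m)}\le\max\Big\{\frac2{m^3},\frac8{n^2}\Big\}\le\frac8{M^3}.$$

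Write $h=a+(b-a)\sin^2\theta$, so that $f_2$ becomes a trigonometric polynomial of degree at most $10D$. The angles in $[0,\pi/2]$ corresponding to $h^*$ and $h'$ have sines differing by at most $4/M$ and cosines at least $1/2$. So the angles differ by at most $8/M$. Bernstein's inequality gives $V\le1+80DV/M$, that is, $V\le2$.

Finally, Chebyshev's inequality gives $|f(0)|=|f_2(0)|\le2\exp(10D\sqrt{2M/n})$. Since $D_0^3/n\le\max\{d^3/n,8\}$, the result follows. Q.E.D.

We now prove Lemma 1. For a nonempty set $S$, let $u_S$ be the mean of the corners $e_i$ with $i\in S$. There is a polynomial $r$ of degree at most $d$ such that

$$r(1/m)=E\,f(u_S)\quad(m=1,\dots,n),\qquad r(0)=\langle f\rangle,$$

where $S$ is a uniformly random set of size $m$. Indeed, a monomial of degree $a$ in exactly $j$ variables contributes $h^{a-j}\prod_{i=0}^{j-1}(1-ih)/(n)_j$ to $r(h)$, which agrees with (2) at $h=0$. As $r(1/n)=f(u)$, Lemma A2 reduces our task to proving

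$$|r(1/m)-r(1/n)|\le C\eta x^5,\qquad x=n/m . \tag{13}$$

Write $\phi=f^{1/s}$. By hypothesis $\phi(u_S)\le2x$ when $|S|=m$. This gives (13) when $2\eta x>1$.

Suppose then that $2\eta x\le1$, so that $m\ge16$. Fix $S$ of size $m$. For $i\in S$, let $a_i$ be the value at $e_i$ of the tangent plane of $\phi$ at $u_S$. Then $a_i\ge0$, and the mean of the $a_i$ over $S$ is $\phi(u_S)\le2x$.

Put $y_i(z)=u_S+z(e_i-u_S)$. For $0\le z\le1$, concavity and the hypothesis give

$$|\phi(y_i(z))-\phi(u_S)|\le z(a_i+2x),\qquad\phi(y_i(z))\le2x(1+n\eta z).$$

Hence the polynomial $\delta_i(z)=[f(y_i(z))-f(u_S)]/z$ satisfies

$$|\delta_i(z)|\le32x^3(a_i+2x)(1+n\eta z)^3\quad\text{on }[0,1].$$

Apply Lemma A1 in the variable $n\eta z$, with exponent $3$, $R=n\eta\ge8d^2$ and $\sigma=1$. It gives $|\delta_i(z)|\le Cx^3(a_i+2x)$ for complex $|z|\le1/(n\eta)$.

Let $z_0=-1/(m-1)$. Then $n\eta|z_0|\le2\eta x\le1$, and the Schwarz lemma gives

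$$|\delta_i(z_0)-\delta_i(0)|\le C\eta x^4(a_i+2x).$$

Now $y_i(z_0)=u_{S\setminus\{i\}}$. Also $\sum_{i\in S}\delta_i(0)=0$, because the directions $e_i-u_S$ sum to zero. Averaging over $i$ and $S$, we obtain

$$\Big|r\Big(\frac1{m-1}\Big)-r\Big(\frac1m\Big)\Big|=|z_0\,E\,\delta_i(z_0)|\le\frac{C\eta n^5}{m^6}.$$

The condition $2\eta x\le1$ persists as $m$ increases. Summing these bounds from $m+1$ to $n$ proves (13). Q.E.D.
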